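# A SHORT PROOF OF RAPID CONVERGENCE FOR AN ACTIVE-SET METHOD IN DEGENERATE NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Wright's convergence theorem for Framework INEQ, a method that combines an outer strategy, active-set identification, and stabilized Lagrange–Newton steps. The theorem assumes that second derivatives are Lipschitz near a KKT point, that the outer iterates (if infinitely many) approach the associated primal-dual solution set with bounded multipliers, and that the second-order sufficient condition holds at the KKT multipliers obeying the same bound. It concludes that the method either stops at a KKT point or converges to one R-superlinearly. No constraint qualification or strict complementarity is required. All local estimates in the proof come from one inequality of linear algebra. The same argument yields the companion theorem on quadratic convergence from starting points near a KKT pair that satisfies the second-order condition.

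**Key words.** nonlinear programming, degenerate constraints, stabilized Newton method, error bound, superlinear convergence

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction.

We are concerned with the problem

$$\min_z\ \phi(z)\qquad\text{subject to } g(z)\le 0, \tag{1.1}$$

in which $\phi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives. Its Lagrangian is $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$, and $z^*$ is a *KKT point* with multiplier $\lambda^*$ if

$$\nabla_z\mathcal L(z^*,\lambda^*)=0,\qquad g(z^*)\le0,\qquad \lambda^*\ge0,\qquad g(z^*)^T\lambda^*=0. \tag{1.2}$$

We write $\mathcal A^*=\{i\mid g_i(z^*)=0\}$ for the active set.

Wright [10] designed Framework INEQ for problems whose multipliers may be nonunique, unbounded, or not strictly complementary. The method runs an arbitrary outer strategy, guesses $\mathcal A^*$, and tries stabilized Newton steps on the resulting equality constrained problem. Four tests decide whether this "EQ phase" continues. The main result, [10, Theorem 5.4], assumes locally Lipschitz Hessians, outer iterates that approach the solution set with bounded multipliers, and second-order sufficiency at the multipliers within that bound. It states that the method either stops at a KKT point or settles in the EQ phase and converges superlinearly.

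We prove this theorem under its original hypotheses, using only Taylor's formula, linear algebra, and compactness. Three observations shorten the argument.

1. A single inequality (Lemma 2.1), which depends on an index set, supplies all the local estimates. One choice of the set identifies the active constraints. Another gives the error bound for the equality constrained problem, the nonsingularity of the Newton matrix, and the bound on the step.
2. The distance to the multiplier set of (1.1) is never needed. Neither Hoffman's lemma nor any stability theory for KKT systems is used.
3. The method's own tests keep its iterates in a small ball. It is therefore enough to work near one cluster point of the outer iterates, and no estimate has to be uniform over a set of multipliers.

Section 2 fixes notation and proves the basic inequality. Sections 3 and 4 apply it to error bounds and to the Newton step. Section 5 states the method and proves the convergence theorems, and section 6 contains some remarks.

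### 1.1. Previous work.

Stabilized SQP is due to Wright [9]. Its local theory was extended by Hager [4] and Fischer [3], and Fernández and Solodov [2] showed that second-order sufficiency alone is enough. The error bounds involved go back to Hager and Gowda [5] and Fischer [3], and the identification rule to Facchinei, Fischer, and Kanzow [1]. A related active-set method is studied by Izmailov and Solodov [7].

The proof in [10] takes its error bounds from [3, 5] and makes them uniform by a covering argument. It refers to the singular value analysis of [9] for the step estimate, runs an induction on four inequalities, and then verifies the tests under five smallness conditions. We know of no other proof of the full theorem.

The closest later work is that of Izmailov and Solodov [8], who treat equality constraints under the weaker assumption that the multiplier is noncritical. Their results offer the shortest alternative to the local part of [10] that we know. That route has four components: an error bound, a solvability lemma, a step estimate, and the abstract convergence theorem of [3]. Here the first three are obtained by substitution into Lemma 2.1, and the fourth is not needed. Among recent papers, Hang and Sarabi [6] treat composite problems, also by way of [3]. Wu, Wang, and Hu [11, Proposition 2.1] show that a purely primal error bound controls those stabilized steps already known to end near the solution; they take the existence of such steps from [2, 8].

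Several ingredients below are borrowed, although all are proved here. Lemma 2.1 is a quantitative variant of the standard argument that second-order sufficiency implies noncriticality (see [8]). Separating the multiplier step along the null space of the matrix of constraint gradients is the idea of [9], also used in [8]. From [10] we take the description of the critical cone by a single multiplier, the use of an exact multiplier to pass the fourth test, and the arguments for Lemma 5.1 and Theorem 5.3. What is new is the reduction of the whole proof to Lemma 2.1 and a cluster point argument.

## 2. Assumptions, notation, and basic results.

### 2.1. Assumptions.

The following is the standing assumption of [10].

**Assumption 1.** *The point $z^*$ is a KKT point of (1.1), and the second derivatives of $\phi$ and $g$ are Lipschitz continuous near $z^*$.*

Let $\mathcal S_\lambda$ be the closed set of multipliers at $z^*$, and let $\mathcal S=\{z^*\}\times\mathcal S_\lambda$. Let $\mathcal A_+^*$ consist of the indices $i$ such that $\lambda_i>0$ for some $\lambda\in\mathcal S_\lambda$. The *second-order sufficient condition* at $\lambda^*\in\mathcal S_\lambda$ is

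$$\begin{gathered}w^T\nabla^2_{zz}\mathcal L(z^*,\lambda^*)w>0\quad\text{for all } w\ne0\text{ with}\\ \nabla g_i(z^*)^Tw=0\ \ (i\in\mathcal A_+^*),\qquad \nabla g_i(z^*)^Tw\le0\ \ (i\in\mathcal A^*\setminus\mathcal A_+^*).\end{gathered} \tag{2.1}$$

By compactness of the unit sphere, this is equivalent to [10, (2.4)].

### 2.2. Notation.

All norms and distances are taken in the $\ell_1$ norm; this choice does not affect convergence rates. Minima and positive parts $(\cdot)_+$ are componentwise. For an index set $\mathcal I$, the columns of $\nabla g_{\mathcal I}$ are the gradients $\nabla g_i$, $i\in\mathcal I$, and $\mathcal L_{\mathcal I}(z,\gamma)=\phi(z)+\gamma^Tg_{\mathcal I}(z)$. We use the two residuals

$$\eta(z,\lambda)=\|\nabla_z\mathcal L(z,\lambda)\|+\|\min(\lambda,-g(z))\|,\qquad \bar\eta_{\mathcal I}(z,\gamma)=\|\nabla_z\mathcal L_{\mathcal I}(z,\gamma)\|+\|g_{\mathcal I}(z)\|.$$

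The first vanishes exactly when $(z,\lambda)$ satisfies (1.2).

*From here to the end of section 4, Assumption 1 holds and $\lambda^*\in\mathcal S_\lambda$ is a fixed multiplier satisfying (2.1).* We set

$$H=\nabla^2_{zz}\mathcal L(z^*,\lambda^*),\qquad G_{\mathcal I}=\nabla g_{\mathcal I}(z^*),\qquad G=G_{\mathcal A^*}.$$

For the index set $\mathcal A^*$ we abbreviate $h=g_{\mathcal A^*}$, $\bar{\mathcal L}=\mathcal L_{\mathcal A^*}$, and $\bar\eta=\bar\eta_{\mathcal A^*}$. We also write $x=(z,\gamma)$, $\gamma^*=\lambda^*_{\mathcal A^*}$, and $x^*=(z^*,\gamma^*)$. The primal-dual solution set at $z^*$ of the problem with constraints $h(z)=0$ is

$$\bar{\mathcal S}=\{z^*\}\times(\gamma^*+\ker G).$$

Let $P$ be the orthogonal projector onto $\ker G$. Since $\ker G$ is orthogonal to the range of $G^T$, and $G$ is injective on $(\ker G)^\perp$, there is a constant $C_0$ such that

$$PG^T=0,\qquad \|v-Pv\|\le C_0\|Gv\|\quad\text{for all } v. \tag{2.2}$$

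We write $a=O(b)$ if $\|a\|$ is at most a constant times $b$ whenever the current primal-dual point is close enough to the corresponding reference point. We write $a=o(b)$ if the constant can be made arbitrarily small by shrinking the neighborhood. These neighborhoods restrict only the current point, never a step taken from it.

### 2.3. The basic inequality.

Call $\mathcal I$ *admissible* if $\{i\mid\lambda_i^*>0\}\subset\mathcal I\subset\mathcal A^*$.

**Lemma 2.1.** *There is a constant $C$ such that for every admissible $\mathcal I$, every $u\in\mathbb R^n$, and every $y$ in the range of $G_{\mathcal I}$,*

$$\|u\|+\|y\|\le C\left(\|Hu+y\|+\|G_{\mathcal I}^Tu\|+\|(G^Tu)_+\|\right). \tag{2.3}$$

*Proof.* There are finitely many sets $\mathcal I$, so we may fix one. The expression in parentheses is continuous and positively homogeneous on the space $\mathbb R^n\times\operatorname{range}G_{\mathcal I}$. By compactness of the unit sphere, it suffices to show that it vanishes only at the origin.

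Suppose that $Hu=-y$, $G_{\mathcal I}^Tu=0$, and $G^Tu\le0$. For every $\lambda\in\mathcal S_\lambda$,

$$\sum_{i\in\mathcal A^*}\lambda_i\nabla g_i(z^*)^Tu=-\nabla\phi(z^*)^Tu=(\lambda^*_{\mathcal I})^TG_{\mathcal I}^Tu=0.$$

No term on the left is positive, so every term is zero. Thus $u$ satisfies the linear conditions in (2.1). Moreover $u^THu=-u^Ty=0$, because $y\in\operatorname{range}G_{\mathcal I}$. Hence $u=0$, and then $y=0$. ∎

## 3. Distance-to-solution estimates.

For a fixed $\tau\in(0,1)$, the active set is estimated by

$$\mathcal A(z,\lambda)=\{i\mid g_i(z)\ge-\eta(z,\lambda)^\tau\}.$$

**Theorem 3.1.** *Suppose that Assumption 1 holds and that $\lambda^*\in\mathcal S_\lambda$ satisfies (2.1).*

(a) *For $x=(z,\gamma)$ near $x^*$, we have $\|z-z^*\|\le\operatorname{dist}(x,\bar{\mathcal S})=O(\bar\eta(x))$ and $\bar\eta(x)=O(\operatorname{dist}(x,\bar{\mathcal S}))$.*

(b) *For $(z,\lambda)$ near $(z^*,\lambda^*)$, we have $\|z-z^*\|=O(\eta(z,\lambda))$ and $\mathcal A(z,\lambda)=\mathcal A^*$.*

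*Proof.* Let $\mathcal I$ be admissible and let $(z,\gamma)$ be near $(z^*,\lambda^*_{\mathcal I})$. Put $e=z-z^*$ and $y=\nabla_z\mathcal L_{\mathcal I}(z^*,\gamma)=G_{\mathcal I}(\gamma-\lambda_{\mathcal I}^*)$. Expansion in $z$ gives

$$\nabla_z\mathcal L_{\mathcal I}(z,\gamma)=He+y+o(\|e\|),\qquad h(z)=G^Te+o(\|e\|).$$

Apply (2.3) with $u=e$ and absorb the terms $o(\|e\|)$ into the left side:

$$\|e\|+\|y\|=O\big(\bar\eta_{\mathcal I}(z,\gamma)+\|h(z)_+\|\big). \tag{3.1}$$

(a) Take $\mathcal I=\mathcal A^*$. The point $(z^*,\gamma^*+P(\gamma-\gamma^*))$ lies in $\bar{\mathcal S}$, so (2.2) and (3.1) give

$$\operatorname{dist}(x,\bar{\mathcal S})\le\|e\|+C_0\|y\|=O(\bar\eta(x)).$$

The reverse estimate holds because $\bar\eta$ is Lipschitz near $x^*$ and vanishes on $\bar{\mathcal S}$.

(b) Take $\mathcal I=\{i\mid -g_i(z)\le\lambda_i\}$ and $\gamma=\lambda_{\mathcal I}$. By continuity, $\mathcal I$ is admissible when $(z,\lambda)$ is near $(z^*,\lambda^*)$. The number $|\min(\lambda_i,-g_i(z))|$ equals $|g_i(z)|$ for $i\in\mathcal I$, equals $|\lambda_i|$ for $i\notin\mathcal I$, and is always at least $g_i(z)_+$. Since

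$$\nabla_z\mathcal L_{\mathcal I}(z,\lambda_{\mathcal I})=\nabla_z\mathcal L(z,\lambda)-\sum_{i\notin\mathcal I}\lambda_i\nabla g_i(z),$$

the right side of (3.1) is $O(\eta)$, where $\eta=\eta(z,\lambda)$. Thus $\|e\|=O(\eta)$.

Finally, $\eta\to0$ as $(z,\lambda)\to(z^*,\lambda^*)$. For $i\in\mathcal A^*$ we have $g_i(z)=O(\|e\|)=O(\eta)$, so $|g_i(z)|\le\eta^\tau$ near this point. For $i\notin\mathcal A^*$, continuity gives $g_i(z)<-\eta^\tau$. ∎

## 4. The step for the equality constrained problem.

Given an index set $\mathcal A$ and a point $x=(z,\gamma)$, put $\mu=\bar\eta_{\mathcal A}(x)$. The stabilized Lagrange–Newton step $d=(u,v)$ is defined by

$$\begin{bmatrix}\nabla^2_{zz}\mathcal L_{\mathcal A}(x)&\nabla g_{\mathcal A}(z)\\-\nabla g_{\mathcal A}(z)^T&\mu I\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}-\nabla_z\mathcal L_{\mathcal A}(x)\\ g_{\mathcal A}(z)\end{bmatrix}. \tag{4.1}$$

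When $\mu=0$, the right side vanishes and the step is understood to be zero.

**Lemma 4.1.** *Suppose that Assumption 1 holds, that $\lambda^*\in\mathcal S_\lambda$ satisfies (2.1), and that $\mathcal A=\mathcal A^*$. For $x$ near $x^*$, the matrix in (4.1) is nonsingular if $\mu>0$, and*

$$\|d\|=O(\mu),\qquad\bar\eta(x+d)=O(\mu^2). \tag{4.2}$$

*Proof.* We may assume that $\mu>0$. Let $(u,v)$ be any solution of (4.1) with its right side multiplied by $t\in\{0,1\}$, and put $s=\|u\|+\|v\|$.

As $x\to x^*$, the four blocks of the matrix tend to $H$, $G$, $-G^T$, and $0$. The right side has norm $t\mu$. Hence $\|Hu+Gv\|+\|G^Tu\|\le t\mu+o(s)$, and (2.3) with $\mathcal I=\mathcal A^*$ and $y=Gv$ gives

$$\|u\|+\|Gv\|=O(t\mu)+o(s). \tag{4.3}$$

The second block row reads $\mu v=th(z)+\nabla h(z)^Tu$. We apply $P$, using $PG^T=0$ and the bound $e=z-z^*=O(\mu)$ from Theorem 3.1(a):

$$\mu Pv=tP\big(h(z)-G^Te\big)+P\big(\nabla h(z)-G\big)^Tu=O(t\mu^2+\mu\|u\|).$$

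Thus $Pv=O(t\mu+\|u\|)$. By (2.2) and (4.3),

$$s\le\|u\|+C_0\|Gv\|+\|Pv\|=O(t\mu)+o(s),$$

so $s=O(t\mu)$. The case $t=0$ shows that the matrix is nonsingular, and the case $t=1$ gives $\|d\|=O(\mu)$.

Taylor's formula and (4.1) now yield $\nabla_z\bar{\mathcal L}(x+d)=O(\|d\|^2)$ and $h(z+u)=\mu v+O(\|u\|^2)$. Both are $O(\mu^2)$. ∎

## 5. Convergence for the inequality constrained problem.

We now restate the method of [10] in our notation.

**Framework INEQ.** Choose $\tau\in(0,1)$, $\sigma\in(1/2,1)$, $\tau_{\rm EQ}\in(0,1/2]$, and $(z^0,\lambda^0)$ with $\lambda^0\ge0$. Set $k=0$.

1. Stop if $\eta(z^k,\lambda^k)=0$. Otherwise set $\mathcal A=\mathcal A(z^k,\lambda^k)$.
2. If $\bar\eta_{\mathcal A}(z^k,\lambda^k_{\mathcal A})>\tau_{\rm EQ}$, go to step 6. Otherwise save $(z^k,\lambda^k)$ and begin an EQ phase at $x^k=(z^k,\gamma^k)=(z^k,\lambda^k_{\mathcal A})$.
3. Compute the step $d^k$ at $x^k$ from (4.1). Put $x^+=(z^+,\gamma^+)=x^k+d^k$, $\mu_k=\bar\eta_{\mathcal A}(x^k)$, and $\mu^+=\bar\eta_{\mathcal A}(x^+)$.
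4. Go to step 5 unless all of the following hold:
   - (T1) $\|d^k\|\le\mu_k^\sigma$;
   - (T2) $\mu^+\le\mu_k^{1+\sigma}$;
   - (T3) $g_i(z^+)\le0$ for all $i\notin\mathcal A$;
   - (T4) either $\gamma^+\ge0$, or some $\tilde\gamma\ge0$ satisfies $\|\tilde\gamma\|\le\|\gamma^k\|+2$ and $\|\nabla_z\mathcal L_{\mathcal A}(z^+,\tilde\gamma)\|\le(\mu^+)^\sigma$.

   If they hold, *accept* the step: set $x^{k+1}=x^+$ and increase $k$ by one. Stop if $\mu^+=0$, and otherwise return to step 3.
5. *Abandon* the phase: halve $\tau_{\rm EQ}$ and reset $(z^k,\lambda^k)$ to the saved pair.
6. Obtain $(z^{k+1},\lambda^{k+1})$ from the outer strategy, increase $k$ by one, and return to step 1.

The points produced in step 6 are the *outer iterates*. The case of a singular matrix in (4.1) with $\mu_k>0$ is left unspecified in [10]. One may then test any solution or abandon the phase; the proofs below cover both choices.

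The first lemma needs no assumption on the solution.

**Lemma 5.1.** *If the steps $d^k,\dots,d^l$ of one EQ phase are accepted, then*

$$\|d^k\|+\dots+\|d^l\|\le7\mu_k^\sigma. \tag{5.1}$$

*Proof.* The phase starts with residual at most $1/2$, so (T2) gives $\mu_{j+1}\le2^{-\sigma}\mu_j$ at every accepted step. Hence $\mu_{j+1}^\sigma\le2^{-1/4}\mu_j^\sigma$. Now use (T1) and $(1-2^{-1/4})^{-1}<7$. ∎

**Lemma 5.2.** *Suppose that Assumption 1 holds and that $\lambda^*\in\mathcal S_\lambda$ satisfies (2.1). For every sufficiently small closed ball $\mathcal B$ centered at $x^*$, there is a neighborhood $\mathcal U$ of $(z^*,\lambda^*)$ with the following property. An EQ phase begun from a pair $(z^k,\lambda^k)\in\mathcal U$ has $\mathcal A=\mathcal A^*$, remains in $\mathcal B$, and is never abandoned.*

*Proof.* Consider a step with $\mathcal A=\mathcal A^*$ from a point $x=(z,\gamma)$ near $x^*$. Since $\sigma<1$, the estimates (4.2) imply (T1) and (T2). They also show that $x^+\to x^*$ as $x\to x^*$, so (T3) holds by continuity. For (T4), take $\tilde\gamma=\gamma^*\ge0$. Then $\|\gamma^*\|\le\|\gamma\|+2$, and Theorem 3.1(a) at $x^+$ gives

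$$\|\nabla_z\bar{\mathcal L}(z^+,\gamma^*)\|=O(\|z^+-z^*\|)=O(\mu^+),$$

which is at most $(\mu^+)^\sigma$ when $x$ is near $x^*$. So every step from $\mathcal B$ is accepted, provided the radius $r$ of $\mathcal B$ is small.

By Theorem 3.1(b) and continuity, we can choose $\mathcal U$ so that every $(z,\lambda)\in\mathcal U$ satisfies $\mathcal A(z,\lambda)=\mathcal A^*$ and

$$\|x-x^*\|+7\bar\eta(x)^\sigma\le r,\qquad\text{where } x=(z,\lambda_{\mathcal A^*}).$$

A phase begun from $\mathcal U$ starts in $\mathcal B$. As long as its steps are accepted, (5.1) keeps it in $\mathcal B$, and therefore its next step is accepted too. ∎

The next three theorems are numbered as their counterparts in [10].

**Theorem 5.3.** *An EQ phase that is never abandoned either stops at a KKT point of (1.1) or generates a sequence $\{z^k\}$ converging to a KKT point with R-order $1+\sigma$.*

*Proof.* By (5.1), the phase has a last iterate or a limit, which we call $\hat x=(\hat z,\hat\gamma)$, and $\|x^k-\hat x\|\le7\mu_k^\sigma$. The rate follows because $\mu_k^\sigma<1$ and $\mu_{k+1}^\sigma\le(\mu_k^\sigma)^{1+\sigma}$.

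We have $\bar\eta_{\mathcal A}(\hat x)=0$, so $g_{\mathcal A}(\hat z)=0$, and (T3) shows that $\hat z$ is feasible. By (T4), the accepted steps provide a bounded family of vectors $\tilde\gamma^{k+1}\ge0$ with

$$\|\nabla_z\mathcal L_{\mathcal A}(z^{k+1},\tilde\gamma^{k+1})\|\le\mu_{k+1}^\sigma;$$

when $\gamma^{k+1}\ge0$, that vector itself serves. Take the last of these vectors, or a cluster point if there are infinitely many, and extend it by zeros. The result satisfies (1.2) at $\hat z$. ∎

We come to the main theorem.

**Theorem 5.4.** *Suppose that Assumption 1 holds and that, for some $c>0$,*

(i) *every outer iterate satisfies $\|\lambda^k\|\le c$;*

(ii) *condition (2.1) holds at every $\lambda^*\in\mathcal S_\lambda$ with $\|\lambda^*\|\le c$;*

(iii) *the outer iterates are finite in number or satisfy $\operatorname{dist}((z^k,\lambda^k),\mathcal S)\to0$.*

*Then either Framework INEQ stops at a KKT point of (1.1), or it eventually remains in the EQ phase and $\{z^k\}$ converges to a KKT point R-superlinearly, with R-order $1+\sigma$.*

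*Proof.* If step 6 is executed only finitely often, the run ends with a stop in step 1 or with an EQ phase that is never abandoned. In the first case $\eta=0$, and in the second Theorem 5.3 applies.

Suppose instead that there are infinitely many outer iterates. Then each of them reaches step 2, and every EQ phase is abandoned. By (i) and (iii), the outer iterates are bounded, and each cluster point has the form $(z^*,\lambda^*)\in\mathcal S$ with $\|\lambda^*\|\le c$. By (ii), Theorem 3.1 and Lemma 5.2 apply at every such point.

If infinitely many outer iterates began an EQ phase, those iterates would have a cluster point. One of them would lie in the corresponding neighborhood $\mathcal U$, and its phase would never be abandoned. Hence only finitely many phases begin, and $\tau_{\rm EQ}$ is eventually a positive constant.

Along any convergent subsequence of outer iterates, however, $\mathcal A=\mathcal A^*$ eventually, by Theorem 3.1(b), and $\bar\eta(z^k,\lambda^k_{\mathcal A^*})\to0$. All late members of this subsequence therefore begin an EQ phase, which is a contradiction. ∎

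The local theorem requires no further estimates.

**Theorem 5.5.** *Suppose that Assumption 1 holds, that $\lambda^*\in\mathcal S_\lambda$ satisfies (2.1), and that $(z^0,\lambda^0)$ is sufficiently close to $(z^*,\lambda^*)$. Unless it stops at once, Framework INEQ begins an EQ phase at $k=0$ with $\mathcal A=\mathcal A^*$ and never abandons it. If the method stops, it does so at $z^*$. Otherwise $\operatorname{dist}(x^k,\bar{\mathcal S})\to0$ Q-quadratically, $z^k\to z^*$ R-quadratically, and $\{x^k\}$ converges Q-quadratically to a point of $\bar{\mathcal S}$.*

*Proof.* Take $\mathcal B$ in Lemma 5.2 so small that Theorem 3.1(a) and (4.2) hold on it. For a starting point close enough to $(z^*,\lambda^*)$, we have $(z^0,\lambda^0)\in\mathcal U$ and $\bar\eta(x^0)\le\tau_{\rm EQ}$, which proves the first claim. By Theorem 3.1, a stop can occur only at $z^*$. If there is no stop, then $\mu_k\to0$ and

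$$\|z^{k+1}-z^*\|\le\operatorname{dist}(x^{k+1},\bar{\mathcal S})=O(\mu_{k+1})=O(\mu_k^2)=O\big(\operatorname{dist}(x^k,\bar{\mathcal S})^2\big).$$

In particular, the limit $\hat x$ of $\{x^k\}$ lies in $\bar{\mathcal S}$. Since $\|d^j\|=O(\mu_j)$ and $\mu_j$ decreases geometrically,

$$\|x^{k+1}-\hat x\|\le\sum_{j>k}\|d^j\|=O(\mu_{k+1})=O\big(\operatorname{dist}(x^k,\bar{\mathcal S})^2\big)=O(\|x^k-\hat x\|^2).\qquad ∎$$

## 6. Discussion.

Working at a cluster point also removes a difficulty in the original proof. That proof invokes the second-order condition at all multipliers of the equality constrained problem with norm at most $c+1$, whereas the hypothesis covers only nonnegative multipliers with norm at most $c$. The difference can matter. For $\phi(z)=g(z)=z^2$ on $\mathbb R$, we have $\mathcal S_\lambda=[0,\infty)$, and the Hessian $2(1+\lambda)$ is positive on this set. Yet $\gamma=-1$ is a multiplier of the equality constrained problem at which the Hessian vanishes. The proof above uses (2.1) only where hypothesis (ii) provides it.

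The proof of Theorem 5.4 does not require the cluster points to share one primal component. The conclusion therefore holds whenever the outer iterates are bounded and each of their cluster points is a KKT pair satisfying Assumption 1 and (2.1). As in [10], the final limit is asserted only to be a KKT point, since a phase that begins far from these cluster points may also succeed.

Finally, consider a problem that has only equality constraints $h(z)=0$, with locally Lipschitz second derivatives and with $H$ positive definite on $\ker G^T$. Inequality (2.3) for the full index set then holds whatever the signs of the multipliers, because $Hu=-Gv$ and $G^Tu=0$ force $u=0$. Theorem 3.1(a) and Lemma 4.1 follow as before, so (T1) and (T2) hold automatically near $x^*$. The arguments for Lemma 5.2 and Theorem 5.5 then give local Q-quadratic convergence of the iteration (4.1) run without tests. Covering a compact set of such multipliers by finitely many neighborhoods recovers [10, Theorem 4.2].
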